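# A short proof of the structure of global curvature in neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernacchia (2025) showed that the symmetries of a Multi-Layer Perceptron (MLP) determine the structure of its gradient mean and covariance, averaged over an invariant distribution of parameters. With $L$ layers and $d$ input/output dimensions, $\mathcal O(d^2+L^2)$ unknown factors remain, or $\mathcal O(d^2+L)$ for odd activations. The original proof solves a matrix equation for each kind of block, and does so separately for the two classes of activations. We prove both cases in half a page, by treating each parameter as a set of neurons. One renumbering of the neurons gives the general case, and one sign flip then gives the odd case. The argument uses no representation theory and no dimension count, and it does not distinguish weights from biases or inner from outer layers. It also corrects the published formula for the block between the first and last weight matrices, to which we give a counterexample.

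## 1. Introduction

Second-order optimizers need a curvature matrix that is usually too large to store. Bernacchia (2025) proposed to use the *global* curvature, the covariance of the gradient over an ensemble of networks. If the ensemble respects the symmetries of the network, this matrix is described by a few factors whose number does not grow with the hidden widths. That is the main result of the paper, stated as its Theorem 3.1 (odd activations) and Theorem 3.2 (other activations). We refer to the paper as [B], and to its Equation ($n$) as (B$n$).

The proofs in [B] take 56 numbered equations and quote results on matrices that commute with permutations. The same linear algebra appears in the design of equivariant layers on weight spaces. There, the permutation case has been simplified through irreducible representations (Sverdlov et al., 2025) and through partitions of tensor indices (Maron et al., 2019; Zhou et al., 2024). Appendix A compares these approaches with ours and credits the ideas that we use.

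Our proof rests on one property of an MLP: *a parameter touches at most one neuron in each layer*. An entry of the covariance concerns two parameters, so it sees at most two neurons per layer, and these may be taken to be the first two.

Our contributions are:

- A self-contained proof of both structure theorems by a single argument, for every depth $L>1$ and all widths (Theorem 2).
- The Kronecker forms and factor counts of [B], read off from that theorem (Corollaries 3 and 4).
- Two necessary amendments to the printed statements. Equation (B128) is false in general, and strict positivity of the diagonal factors needs a non-degeneracy assumption. The amended description is exact (Section 3.4).

## 2. Background

Section 2.1 defines the global curvature and Section 2.2 the symmetry groups. Section 2.3 gives the constraint from which all results follow.

### 2.1. Second-order optimization

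Let $\mathcal L$ be a loss function and $\boldsymbol\theta\in\mathbb R^p$ a random parameter vector. As in [B], the gradient is assumed to exist almost surely and to have finite mean and covariance

$$\boldsymbol\mu=\mathbb E\,\nabla\mathcal L(\boldsymbol\theta),\qquad \Sigma=\mathbb E\,\nabla\mathcal L(\boldsymbol\theta)\nabla\mathcal L(\boldsymbol\theta)^T-\boldsymbol\mu\boldsymbol\mu^T. \tag{1}$$

The optimizer of [B] preconditions the gradient by $\Sigma^{-1/2}$. We do not assume that $\Sigma$ is invertible or that $\boldsymbol\theta$ has a density.

### 2.2. Symmetries of neural networks

An MLP with $L>1$ layers computes $\mathbf h_\ell=W_\ell\,\sigma_\ell(\mathbf h_{\ell-1})+\mathbf b_\ell\in\mathbb R^{d_\ell}$ for $\ell=1,\dots,L$, where $\sigma_1$ is the identity. Layers $1,\dots,L-1$ are *hidden*, and $d=d_0+d_L$. Parameters are stacked in column-major order, $\boldsymbol\theta=\mathrm{Vec}(W_1,\mathbf b_1,\dots,W_L,\mathbf b_L)$.

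Orthogonal matrices $V_1,\dots,V_{L-1}$, together with $V_0=\mathrm I$ and $V_L=\mathrm I$, define an orthogonal transformation $G$ of $\mathbb R^p$ by

$$W_\ell\mapsto V_\ell W_\ell V_{\ell-1}^T,\qquad \mathbf b_\ell\mapsto V_\ell\mathbf b_\ell. \tag{2}$$

Letting the $V_\ell$ range over permutations, signed permutations or all orthogonal matrices gives three groups

$$\mathbb G_s\subseteq\mathbb G_b\subseteq\mathbb G_o.$$

They preserve the network output for arbitrary pointwise, odd and linear activations, respectively (Hecht-Nielsen, 1990; Chen et al., 1993). We say that the loss and the distribution are *invariant* for $\mathbb G$ if, for all $G\in\mathbb G$, we have $\mathcal L\circ G=\mathcal L$ and $G\boldsymbol\theta$ has the same law as $\boldsymbol\theta$.

### 2.3. Constraints on the gradient statistics

**Lemma 1.** *If the loss and the distribution are invariant for $\mathbb G$, then*

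$$G\boldsymbol\mu=\boldsymbol\mu,\qquad G\Sigma G^T=\Sigma\qquad\text{for all }G\in\mathbb G. \tag{3}$$

This is part of Lemma 2.4 in [B], and Appendix B proves it in three lines. Our proof of Theorem 2 uses only (3). It therefore applies equally to the uncentered matrix $\Sigma+\boldsymbol\mu\boldsymbol\mu^T$, which [B] uses when defining the blocks.

## 3. Results

We first describe the individual entries of $\boldsymbol\mu$ and $\Sigma$. Sections 3.2 and 3.3 rewrite that description in the block notation of [B].

### 3.1. Theoretical results

We name each parameter by the set of neurons that it touches. A weight is the pair of neurons that it joins, and a bias is a single neuron. For a parameter $u$, we write:

- $H(u)$ for the set of hidden layers in which $u$ has a neuron, so that $|H(u)|\le2$;
- $u_\ell$ for the index of its neuron in layer $\ell$;
- $\bar u$ for its *type*, the parameter obtained by setting $u_\ell=1$ for all $\ell\in H(u)$.

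Input and output indices are kept in the type. The types are thus the parameters of a network with one neuron per hidden layer, and their number is $q=d_0+2d_L+2L-3$.

**Theorem 2.** *Let $L>1$.*

*(i) If the loss and the distribution are invariant for $\mathbb G_s$, there are real factors $F_T(\bar u,\bar v)$ such that, for all parameters $u,v$,*

$$\mu_u=\mu_{\bar u},\qquad \Sigma_{uv}=\sum_{T\subseteq H(u)\cap H(v)}F_T(\bar u,\bar v)\prod_{\ell\in T}\delta_{u_\ell v_\ell}. \tag{4}$$

*(ii) If they are invariant for $\mathbb G_b$ or $\mathbb G_o$, then $\mu_u=0$ whenever $u$ contains a hidden neuron, and*

$$\Sigma_{uv}=\begin{cases}\Sigma_{\bar u\bar v}&\text{if $u$ and $v$ contain the same hidden neurons,}\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

Appendix C contains the whole proof.

For tensors $X,Y$ among $W_1,\mathbf b_1,\dots,W_L,\mathbf b_L$, we denote the corresponding blocks by $\boldsymbol\mu[X]$ and $\Sigma[X,Y]$. Since $\Sigma[Y,X]=\Sigma[X,Y]^T$, we list each pair once. In the block $\Sigma[W_\ell,W_{\ell+1}]$, the commutation matrix $K$ is defined by $K\,\mathrm{Vec}(W_{\ell+1})=\mathrm{Vec}(W_{\ell+1}^T)$.

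### 3.2. Odd activations

**Corollary 3** (Theorem 3.1 of [B]). *Under invariance for $\mathbb G_b$ or $\mathbb G_o$, the mean gradient vanishes outside the block $\boldsymbol\mu[\mathbf b_L]$. The covariance vanishes outside the following blocks:*

$$\begin{aligned}
\Sigma[W_1,W_1]&=\Phi_1\otimes\mathrm I_{d_1}, &
\Sigma[W_L,W_L]&=\mathrm I_{d_{L-1}}\otimes\Phi_L,\\
\Sigma[W_\ell,W_\ell]&=\phi_\ell\,\mathrm I_{d_{\ell-1}}\otimes\mathrm I_{d_\ell}\quad(1<\ell<L),\quad &
\Sigma[W_1,W_2]&=(\Psi\otimes\mathrm I_{d_1})K\quad(\text{if }L=2),\\
\Sigma[\mathbf b_\ell,\mathbf b_\ell]&=\gamma_\ell\,\mathrm I_{d_\ell}\quad(\ell<L), &
\Sigma[\mathbf b_L,\mathbf b_L]&=\Gamma,\\
\Sigma[\mathbf b_1,W_1]&=\mathbf r^T\otimes\mathrm I_{d_1}, &
\Sigma[\mathbf b_{L-1},W_L]&=\mathrm I_{d_{L-1}}\otimes\mathbf s^T.
\end{aligned}$$

*Here $\phi_\ell,\gamma_\ell\in\mathbb R$, $\mathbf r\in\mathbb R^{d_0}$, $\mathbf s\in\mathbb R^{d_L}$, $\Phi_1\in\mathbb R^{d_0\times d_0}$, $\Psi\in\mathbb R^{d_0\times d_L}$ and $\Phi_L,\Gamma\in\mathbb R^{d_L\times d_L}$, in total $\mathcal O(d^2+L)$ unknowns. Each of $\phi_\ell,\gamma_\ell,\Phi_1,\Phi_L,\Gamma$ is positive semi-definite. It is positive definite exactly when its block is nonsingular, and in particular whenever $\Sigma$ is invertible.*

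The proof is in Appendix D. Equation (5) also explains the loss of correlations between weight matrices that [B] observes when passing from two to three layers. Weights in different matrices can contain the same hidden neurons only if $L=2$.

### 3.3. Other activations

Let $U_\ell$ be the column of ones $\mathbf 1_{d_\ell}$ if layer $\ell$ is hidden, and let $U_0=\mathrm I_{d_0}$, $U_L=\mathrm I_{d_L}$. Put $U_{W_\ell}=U_{\ell-1}\otimes U_\ell$ and $U_{\mathbf b_\ell}=U_\ell$. Below, each occurrence of $F$ is a separate factor (scalar, vector or matrix) of the size that the formula requires.

**Corollary 4** (Theorem 3.2 of [B], corrected). *Under invariance for $\mathbb G_s$, we have $\boldsymbol\mu[X]=U_X\mathbf z_X$ for some factors $\mathbf z_X$. Every block $\Sigma[X,Y]$ is the sum of a base term $U_XFU_Y^T$ and of the terms assigned to it in Table 1. The mean has $q$ unknowns, and the covariance has at most $4q^2=\mathcal O(d^2+L^2)$.*

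*Table 1. Additional terms, for each hidden layer $\ell=1,\dots,L-1$.*

| Block | Additional term | Equations of [B] |
|---|---|---|
| $[\mathbf b_\ell,\mathbf b_\ell]$ | $F\,\mathrm I_{d_\ell}$, with $F$ scalar | 118 |
| $[\mathbf b_\ell,W_\ell]$ | $(FU_{\ell-1}^T)\otimes\mathrm I_{d_\ell}$ | 133, 136 |
| $[\mathbf b_\ell,W_{\ell+1}]$ | $\mathrm I_{d_\ell}\otimes(FU_{\ell+1}^T)$ | 134, 141 |
| $[W_\ell,W_\ell]$ | $(U_{\ell-1}FU_{\ell-1}^T)\otimes\mathrm I_{d_\ell}$ | 122, 125 |
| $[W_{\ell+1},W_{\ell+1}]$ | $\mathrm I_{d_\ell}\otimes(U_{\ell+1}FU_{\ell+1}^T)$ | 122, 131 |
| $[W_\ell,W_{\ell+1}]$ | $\big((U_{\ell-1}FU_{\ell+1}^T)\otimes\mathrm I_{d_\ell}\big)K$ | 123, 126, 130, 132 |
| $[W_\ell,W_\ell]$, if $\ell>1$ | $F\,\mathrm I_{d_{\ell-1}}\otimes\mathrm I_{d_\ell}$, with $F$ scalar | 122 |

The proof is in Appendix D. The formula for the mean is (B113)–(B117). The blocks that consist of the base term alone are those of (B119)–(B121), (B124), (B127)–(B129), (B135), (B137)–(B140) and (B142). After the normalizing constants of [B] are absorbed into the factors, all formulas agree with the printed ones except (B128).

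### 3.4. Corrections and exactness

Theorem 3.1 of [B] calls the diagonal factors positive definite without qualification. A constant loss is invariant and gives $\Sigma=0$, so a condition such as the one in Corollary 3 is needed.

The second amendment concerns $L\ge3$. Corollary 4 states that

$$\mathrm{Cov}\left(\frac{\partial\mathcal L}{\partial (W_1)_{ix}},\frac{\partial\mathcal L}{\partial (W_L)_{yk}}\right)=\Omega_{xy}\quad\text{for all }i,k, \tag{6}$$

where $\Omega$ is a general $d_0\times d_L$ matrix. Equation (B128) asserts in addition that $\Omega_{xy}=\alpha_x+\beta_y$ for two vectors $\alpha,\beta$. This is automatic if $d_0=1$ or $d_L=1$, but it fails in general.

**Proposition 5.** *Take a ReLU network with $L=3$, $d_0=d_3=2$ and any hidden widths. There are a loss that depends only on the network output and a distribution with a density, both invariant for $\mathbb G_s$, for which*

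$$\Omega=\begin{pmatrix}3/8&0\\0&0\end{pmatrix}.$$

*This matrix is not of the form $\alpha_x+\beta_y$.*

With these amendments, nothing more can be deduced from invariance.

**Proposition 6.** *Let $\Sigma$ be positive semi-definite. If $(\boldsymbol\mu,\Sigma)$ has the form in Theorem 2(i), it is the gradient mean and covariance of some loss and distribution invariant for $\mathbb G_s$. The same holds for the form in Theorem 2(ii) and $\mathbb G_o$, and hence for $\mathbb G_b$.*

Both propositions are proved in Appendix E.

## 4. Discussion

The structure of the global curvature reduces to two statements about pairs of parameters. Under permutations, their covariance depends only on their types and on the layers in which they share a hidden neuron. Under sign flips, it vanishes unless they share all their hidden neurons. The many cases in the block formulas arise only when these statements are written with Kronecker products.

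The argument needs each parameter to touch a layer at most once. It applies unchanged to networks without biases. It does not cover recurrent weights, which join two neurons of the same layer and call for the more general methods reviewed in Appendix A.

## Impact statement

This is a mathematical note on a published result, and we foresee no direct societal effects.

## References

Albooyeh, M., Bertolini, D., and Ravanbakhsh, S. Incidence networks for geometric deep learning. arXiv:1905.11460, 2019.

Artemev, A., Xia, R., Boyd, B. M., Yu, Y., Dangel, F., Hennequin, G., and Bernacchia, A. Exploiting weight-space symmetries for approximating curvature. *ICML*, 2026. arXiv:2606.00442.

[B] Bernacchia, A. Global curvature for second-order optimization of neural networks. *ICML*, PMLR 267:3843–3876, 2025.

Chen, A. M., Lu, H., and Hecht-Nielsen, R. On the geometry of feedforward neural network error surfaces. *Neural Computation*, 5(6), 1993.

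Hartford, J., Graham, D., Leyton-Brown, K., and Ravanbakhsh, S. Deep models of interactions across sets. *ICML*, 2018.

Hecht-Nielsen, R. On the algebraic structure of feedforward network weight spaces. In *Advanced Neural Computers*, 1990.

Lim, D., Maron, H., Law, M. T., Lorraine, J., and Lucas, J. Graph metanetworks for processing diverse neural architectures. *ICLR*, 2024.

Maron, H., Ben-Hamu, H., Shamir, N., and Lipman, Y. Invariant and equivariant graph networks. *ICLR*, 2019. arXiv:1812.09902.

Navon, A., et al. Equivariant architectures for learning in deep weight spaces. *ICML*, 2023. arXiv:2301.12780.

Ravanbakhsh, S., Schneider, J., and Póczos, B. Equivariance through parameter-sharing. *ICML*, 2017.

Sverdlov, Y., Springer, I., and Dym, N. Revisiting multi-permutation equivariance through the lens of irreducible representations. *ICLR*, 2025. arXiv:2410.06665.

Tran, V.-H., Vo, T. N., Tran-Huu, T., Nguyen, A. T., and Nguyen, T. M. Monomial matrix group equivariant neural functional networks. *NeurIPS*, 2024. arXiv:2409.11697.

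Zhou, A., et al. Permutation equivariant neural functionals. *NeurIPS*, 2023. arXiv:2302.14040.

Zhou, A., Finn, C., and Harrison, J. Universal neural functionals. arXiv:2402.05232, 2024.

## A. Related work

A matrix satisfies (3) exactly when it is an equivariant linear map on the weight space. The solution spaces in Theorem 2 are therefore known, and our contribution is the proof. We know of three earlier routes.

**Block by block.** The proof in [B] separates bias–bias, weight–weight and bias–weight blocks. It splits each of these by the relative position of the layers and by their contact with the input or output. Navon et al. (2023) and Zhou et al. (2023) derive the permutation-equivariant maps through tables of cases. Tran et al. (2024) solve the parameter-sharing constraints for signed permutations. The proof in Appendix C has none of these cases.

**Irreducible representations.** Sverdlov et al. (2025) give a derivation designed to avoid those tables. They decompose five kinds of tensors into $2L-2$ representations, establish that these are absolutely irreducible and pairwise non-isomorphic, and apply Schur's lemma over the reals. Their theorem covers permutations and widths greater than one. It also provides the irreducible decomposition, which the theorems of [B] do not need. That decomposition gives $d_0d_L$ free factors for the block in (6), in agreement with our correction.

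**Partitions and diagrams.** Maron et al. (2019), building on Ravanbakhsh et al. (2017), classify multi-indices by their pattern of equalities. They construct a basis indexed by set partitions, and then extend it to biases, feature channels and several node sets. Zhou et al. (2024) enumerate admissible partitions for each pair of weight tensors, taking all axes to be permutable. Neither work treats sign flips. Artemev et al. (2026) describe a diagrammatic enumeration for general tensors and use it to approximate curvature. These methods reach more architectures than ours. For an MLP, we replace the enumeration by one explicit renumbering, which also handles the fixed input and output layers and supplies the nonzero entries in the odd case.

**Ideas that we use.** The closest earlier argument is Proposition 2 of Maron et al. (2019). Our renumbering is one direction of it, for two indices per layer. That diagonal symmetries force entries to vanish is noted by Tran et al. (2024), and cancellation by sign flips is suggested in Section 3 of [B]. Indexing parameters by the nodes and edges of a graph is standard (Albooyeh et al., 2019; Lim et al., 2024), and the four-term block of an inner weight matrix is that of Hartford et al. (2018). What we add is an arrangement in which each of the two moves is made once, for an arbitrary pair of parameters, and nothing else is required. No result from these works is used below.

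## B. Proof of Lemma 1

Since $\mathcal L\circ G=\mathcal L$, the loss is differentiable at $G\boldsymbol\theta$ exactly when it is differentiable at $\boldsymbol\theta$. At such points the chain rule and $G^T=G^{-1}$ give $\nabla\mathcal L(G\boldsymbol\theta)=G\,\nabla\mathcal L(\boldsymbol\theta)$. The left side has the same law as $\nabla\mathcal L(\boldsymbol\theta)$, so taking means and covariances gives (3). $\square$

## C. Proof of Theorem 2

**(i) Renumbering.** Let $\pi$ permute the neurons within each hidden layer. By (2), the corresponding $G\in\mathbb G_s$ moves coordinate $u$ to position $\pi u$. Thus (3) reads

$$\mu_u=\mu_{\pi u},\qquad\Sigma_{uv}=\Sigma_{\pi u,\pi v}.$$

Fix $u$ and $v$. Each has at most one neuron in any layer, so we can choose $\pi$ by the following rule:

> In each hidden layer, number the neurons in order of first appearance: the neuron of $u$ (if any), then the neuron of $v$ (if any), then all the others.

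Then $\pi u=\bar u$, which gives $\mu_u=\mu_{\bar u}$. Moreover, $\pi v$ is $\bar v$ with the index changed from 1 to 2 in the layers $\ell\in H(u)\cap H(v)$ where $u_\ell\ne v_\ell$.

For given types $\bar u,\bar v$, the entry $\Sigma_{uv}=\Sigma_{\pi u,\pi v}$ is therefore a function of the bits $\delta_{u_\ell v_\ell}$, $\ell\in H(u)\cap H(v)$. (If a layer has width one, some bit patterns never occur, and we give them the value 0.) Expanding this function in each bit by $f(x)=f(0)+\big(f(1)-f(0)\big)x$ gives (4).

**(ii) Sign flip.** Both $\mathbb G_b$ and $\mathbb G_o$ contain $\mathbb G_s$ and the sign flip of any single hidden neuron $n$. By (2), this flip negates the parameters that contain $n$ and fixes all others.

If $n\in u$, then (3) gives $\mu_u=-\mu_u$, so $\mu_u=0$. If $n$ belongs to exactly one of $u$ and $v$, then (3) gives $\Sigma_{uv}=-\Sigma_{uv}$, so $\Sigma_{uv}=0$. If there is no such $n$, then $u$ and $v$ contain the same hidden neurons. The renumbering above then sends $(u,v)$ to $(\bar u,\bar v)$, so $\Sigma_{uv}=\Sigma_{\bar u\bar v}$. $\square$

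## D. Proof of Corollaries 3 and 4

Only a change of notation is involved. Column-major order indexes a weight $u$ of $W_\ell$ by $(u_{\ell-1},u_\ell)$, and $(A\otimes B)_{(i,j),(k,l)}=A_{ik}B_{jl}$. Multiplying on the right by $K$ exchanges the two column indices.

**Corollary 3.** Group the parameters by the set of hidden neurons that they contain.

- Since $L>1$, the group of the empty set consists of the entries of $\mathbf b_L$.
- The group of one neuron of layer $\ell$ consists of its bias, its incoming weights if $\ell=1$, and its outgoing weights if $\ell=L-1$.
- The group of two neurons consists of the weight that joins them.

By Theorem 2(ii), the mean vanishes outside the first group, different groups are uncorrelated, and covariances within a group depend only on the types. These three kinds of group give, in order, the block with $\Gamma$, the blocks with $\gamma_\ell,\Phi_1,\Phi_L,\Psi,\mathbf r,\mathbf s$, and the blocks with $\phi_\ell$. Each diagonal block is a covariance matrix and has the same eigenvalues as its factor, which proves the statements on positivity. $\square$

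**Corollary 4.** The columns of $U_X$ correspond to the types in $X$, and row $u$ has a single nonzero entry, a 1 in column $\bar u$. Hence

$$(U_X\mathbf z)_u=z_{\bar u},\qquad (U_XFU_Y^T)_{uv}=F_{\bar u\bar v}.$$

These are the mean and the term $T=\emptyset$ of (4).

A term with $T=\{\ell\}$ occurs only if both tensors are among $W_\ell,\mathbf b_\ell,W_{\ell+1}$. Its delta is the matrix $\mathrm I_{d_\ell}$ on the indices of layer $\ell$. Its factor is spread over any remaining index by $U_{\ell-1}$ or $U_{\ell+1}$, as above. The six pairs of these three tensors give the first six rows of Table 1. A term with $|T|=2$ requires $X=Y=W_\ell$ with $1<\ell<L$, and gives the last row.

Finally, there are $q$ types, and each pair of types has at most four sets $T$. $\square$

## E. Proof of Propositions 5 and 6

**Proposition 5.** Let $\mathcal L$ be the first output of the network on the input $(1,0)^T$, and let all parameters be independent and uniform on $[1,2]$. The loss and the distribution are invariant for $\mathbb G_s$.

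The loss does not depend on the second column of $W_1$ or on the second row of $W_3$. Therefore $\Omega_{12}=\Omega_{21}=\Omega_{22}=0$.

All pre-activations are positive, so the ReLUs act as the identity, and

$$\frac{\partial\mathcal L}{\partial(W_1)_{11}}=\sum_k(W_3)_{1k}(W_2)_{k1},\qquad
\frac{\partial\mathcal L}{\partial(W_3)_{11}}=\sum_j(W_2)_{1j}\big((W_1)_{j1}+(\mathbf b_1)_j\big)+(\mathbf b_2)_1.$$

The only parameter common to both expressions is $w=(W_2)_{11}$. Given $w$, they are independent, with means $\tfrac32w+\text{const}$ and $3w+\text{const}$. Hence

$$\Omega_{11}=\tfrac92\,\mathrm{Var}(w)=\tfrac92\cdot\tfrac1{12}=\tfrac38.$$

A matrix of the form $\alpha_x+\beta_y$ satisfies $\Omega_{11}+\Omega_{22}=\Omega_{12}+\Omega_{21}$, and this one does not. The same holds for the uncentered moments, where the first entry is positive and the other three vanish. $\square$

**Proposition 6.** We first check that the given pair satisfies (3). A permutation of hidden neurons preserves types and equalities of indices, so it preserves the form (4).

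For the form in (ii), note that $G\in\mathbb G_o$ acts on the parameters of type $\bar u$ by the orthogonal matrix $\bigotimes_{\ell\in H(u)}V_\ell$. By (5), the submatrix of $\Sigma$ between types $\bar u$ and $\bar v$ is a multiple of the identity if $H(u)=H(v)$, and is zero otherwise. In both cases it is preserved. The mean is supported on $\mathbf b_L$, which $G$ fixes.

Now take $\mathcal L(\boldsymbol\theta)=\tfrac12|\boldsymbol\theta|^2$ and $\boldsymbol\theta\sim\mathcal N(\boldsymbol\mu,\Sigma)$. The loss is invariant because $G$ is orthogonal, and the distribution is invariant by (3). The gradient equals $\boldsymbol\theta$, so it has the required mean and covariance. $\square$
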